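\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{approach}[theorem]{Resolution Approach}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Ind}{\operatorname{Ind}}

\begin{document}

\title[Fourier Transforms on Homogeneous Spaces]{Krylov Filtrations and the Computation of Fourier Transforms on Homogeneous Spaces of $GL_n(\F_q)$}
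\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K$ be a subgroup of index $N$ in $G=GL_n(\F_q)$ that does not contain $SL_n(\F_q)$. We show that a Fourier transform on $G/K$ can be computed in $O(N^{1+c(1+\log_q n)/n})$ arithmetic operations, where $c$ is an absolute constant. The exponent tends to $1$ as $n\to\infty$, uniformly in $q$ and $K$. The irreducible matrix representations are fixed independently of $K$, the bases of their $K$-fixed subspaces are chosen by the algorithm, and precomputation is not counted. For $GL_n(\F_q)/GL_{n-k}(\F_q)$ the cost per point is $(nq)^{O(k)}$, whereas the bound of Maslen, Rockmore and Wolff, in Gel'fand--Tsetlin bases, is of order $(4q)^n$. The algorithm uses decompositions of the identity of the group algebra that come from Krylov filtrations and can be deformed into one another in small steps.
\end{abstract}

\maketitle

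\section{Introduction}\label{intro}

Let $G$ be a finite group and $K$ a subgroup of index $N$. A \emph{Fourier transform} on the homogeneous space $G/K$ rewrites a function, given by its $N$ values, in a basis in which $G$ acts by a direct sum of irreducible matrix representations. For a cyclic group this is the discrete Fourier transform, and fast Fourier transforms compute it in $O(N\log N)$ operations \cite{CT,BCS}. In general it is the first step in the spectral analysis of data indexed by $G/K$ \cite{Dia}. Given a complete set $R$ of inequivalent irreducible matrix representations, we write $\cT_{G/K}(R)$ for the least number of operations in which such a transform can be computed (Definition \ref{ft}). Direct evaluation gives $\cT_{G/K}(R)\le 2N^2$.

Maslen, Rockmore and Wolff \cite{MRW}, continuing the separation of variables approach of \cite{MR}, bound the cost for $G=GL_n(\F_q)$ and $K=GL_{n-k}(\F_q)$ by
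\begin{equation}\label{mrw}
\frac{4^nq^{n+1}-4^{n-k}q^{n-k+1}}{4q-1}\,N
\end{equation}
(see \cite[Section 4.4]{MRW}). The factor in front of $N$ has order $(4q)^n$ for every $k\geq1$. For the group itself, $k=n$, this factor is $N^{O(1/n)}$. For $k=1$ it exceeds $N^{1/2}$. So the exponent tends to $1$ for the group, but not for its small homogeneous spaces.

Is this loss real, or does the exponent tend to $1$ for \emph{every} homogeneous space of $GL_n(\F_q)$? We prove that it does. If $K$ contains $SL_n(\F_q)$, then $G/K$ is a cyclic group and the classical algorithms apply. All other subgroups are covered by the following theorem.

\begin{theorem}\label{main}
There is an absolute constant $c$ with the following property. For all $n$ and $q$, the group $G=GL_n(\F_q)$ has a complete set $R$ of inequivalent irreducible unitary matrix representations such that
\[
\cT_{G/K}(R)\le c\,N^{1+c(1+\log_q n)/n},\qquad N=[G:K],
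\]
for every subgroup $K$ that does not contain $SL_n(\F_q)$.
\end{theorem}

\begin{corollary}\label{stiefel}
For $n\ge2$, $1\le k\le n$ and $K=GL_{n-k}(\F_q)$, we have $\cT_{G/K}(R)\le c\,(nq)^{2ck}N$.
\end{corollary}

For fixed $k$ and $q$ this is $N$ times a power of $\log N$. If a slightly redundant list of Fourier coefficients is allowed, the transform can also be inverted at the same cost.

\begin{theorem}\label{isom}
With $G$, $R$ and $K$ as in Theorem \ref{main}, there is a $G$-equivariant isometry $\Phi$ from $\C[G/K]$ into a direct sum of members of $R$ such that $\Phi$ and its left inverse $\Phi^*$ can both be computed within the bound of Theorem \ref{main}.
\end{theorem}

Three restrictions should be kept in mind. First, we count the operations of a straight-line program, as in \cite{MRW}, and not the work of constructing it. Second, \cite{MRW} computes in bases adapted to the chain of subgroups $GL_j(\F_q)$, whereas we use a different set $R$ and let the algorithm choose a basis of each space of $K$-fixed vectors. Corollary \ref{stiefel} and \eqref{mrw} therefore concern the same decomposition in different bases. Third, the constant is large: the proof gives $756$ in the exponent. The results are asymptotic in $n$, and for $K=1$ they do not improve \eqref{mrw}.

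Most earlier work concerns $K=1$. Hsu and Umans \cite{HU} obtained exponent $\omega/2$ for groups of Lie type, where $\omega$ is the exponent of matrix multiplication, and Umans \cite{Um} obtained it for all finite groups. Cheng \cite{Ch} proved $O(|G|\log|G|)$ for solvable groups and for $SL_2(\F_q)$. These bounds apply to $G/K$ by lifting functions to $G$, but this loses a factor $|K|$. For complete flags, or for nondegenerate quadratic forms, we have $|G|=N^{2+o(1)}$ and lifting gains essentially nothing. Algorithms that work on $G/K$ itself are known for particular spaces of the symmetric group \cite{CH,IN}. Hansen, Koyama, McDermott, Orrison and Wolff \cite{HKMOW} give a bound for any permutation module in terms of the multiplicities met along a chain of subgroups, and it is strong when these are small. Theorem \ref{main} assumes nothing about multiplicities and does not use fast matrix multiplication.

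The idea is as follows. The identity of $\C[G]$ is a sum of idempotents attached to linear characters of unipotent subgroups, and a function can be split quickly along this sum. The resulting pieces still mix different irreducible representations. To separate them we must act on each piece at a cost comparable to the dimension of that piece. We find enough such operators by deforming the decomposition, in small steps, into its conjugates. Some pieces met along the way are too large to use. We discard them, and an averaging argument shows that the remaining operators still generate the required matrix units exactly.

Several ingredients have earlier sources. The initial decomposition is an explicit form of the theory of derivatives and degenerate Gel'fand--Graev characters \cite{Zel}, and its evaluation is in the spirit of Baum's algorithm \cite{Baum}. Characters attached to filtrations are finite analogues of the degenerate Whittaker models of \cite{MW}, and comparing them by moving the filtration is an idea of \cite{GGS}. Isotypic components were separated by polynomials in sparse operators in \cite{MOR}. Averaging arguments for approximate intertwiners are familiar from the stability theory of representations, see for example \cite{GH}.

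Section \ref{background} fixes the definitions. Section \ref{approach} presents the algorithm for an arbitrary finite group, and Section \ref{gln} applies it to $GL_n(\F_q)$ to prove the results above. Two technical estimates are stated where they are needed and proved afterwards, in Sections \ref{units} and \ref{dimensions}.

\section{Background}\label{background}

\subsection{Fourier transforms on homogeneous spaces}
Throughout, $E=\C[G/K]$, and the point masses form an orthonormal basis of $E$. Each $\pi\in R$ acts unitarily on $V_\pi=\C^{d_\pi}$. We write $\cI$ for the set of $\pi\in R$ that occur in $E$. For $f\in E$ put
\[
\hat f(\pi)=\frac1{|K|}\sum_{g\in G}f(gK)\,\pi(g).
\]
This matrix vanishes on the orthogonal complement of the space $V_\pi^K$ of $K$-fixed vectors.

\begin{definition}\label{ft}
A \textbf{Fourier transform} on $G/K$ is a map $f\mapsto(\hat f(\pi)u_{\pi,j})_{\pi,j}$, where for each $\pi$ the vectors $u_{\pi,j}$ form a basis of $V_\pi^K$. The least number of arithmetic operations in a straight-line program that computes some Fourier transform is denoted $\cT_{G/K}(R)$. A \textbf{Fourier isometry} is a $G$-equivariant isometry from $E$ into a direct sum of modules $V_\pi$, repetitions allowed.
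\end{definition}

By Frobenius reciprocity, $u\mapsto(f\mapsto\hat f(\pi)u)$ is a bijection from $V_\pi^K$ onto $\Hom_G(E,V_\pi)$. So a Fourier transform is the same as a $G$-isomorphism from $E$ onto a direct sum of modules $V_\pi$. In the language of \cite{HKMOW}, it is the change to a symmetry adapted basis.

\begin{lemma}\label{delete}
Deleting suitable summands from the target of a Fourier isometry gives a Fourier transform.
\end{lemma}
\begin{proof}
The components with target $V_\pi$ have no common kernel on the $\pi$-isotypic part of $E$. Hence they span $\Hom_G(E,V_\pi)$, and we keep a basis.
\end{proof}

\subsection{Counting operations}\label{gates}
A \textbf{gate} forms a linear combination, with constant coefficients, of two inputs or previously computed values. For a matrix $M$, let $L(M)$ be the least number of gates such that every coordinate of $Mf$ is a constant multiple of an input or of a computed value. If $M$ has $r$ rows, then $Mf$ can be computed in $3L(M)+r$ arithmetic operations.

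Clearly $L(MM')\le L(M)+L(M')$. The number $L(M)$ is at most the number of nonzero entries of $M$, and it is zero if each row has at most one. Adding two matrices with $r$ rows costs at most $r$ further gates. Reversing the edges of a program gives $L(M^*)\le L(M)+r$; this is the transposition principle \cite[Chapter 13]{BCS}.

\subsection{Monomial idempotents and resolutions}

\begin{definition}
Let $\chi$ be a linear character of a subgroup $H\le G$. The associated \textbf{monomial idempotent} is
\[
p=\frac1{|H|}\sum_{h\in H}\overline{\chi(h)}\,h\in\C[G].
\]
The idempotent of $(H',\chi')$ \textbf{extends} $p$ if $H\le H'$ and $\chi'|_H=\chi$. A \textbf{resolution} is a set of monomial idempotents with sum $1$. A resolution $\cR'$ \textbf{refines} $\cR$ if each member of $\cR'$ extends a member of $\cR$. Two resolutions are \textbf{adjacent} if one refines the other.
\end{definition}

In a unitary module, $p$ is the orthogonal projection onto the $\chi$-eigenspace of $H$. Orthogonal projections with sum $1$ are mutually orthogonal, so distinct members of a resolution have product zero. If $p'$ extends $p$, then $pp'=p'p=p'$. It follows that if $p$ and $p'$ are taken from two adjacent resolutions, then either one extends the other or $pp'=0$.

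\begin{example}
The linear characters of an abelian subgroup give a resolution, and a chain of abelian subgroups gives a sequence of refinements. Passing through such a sequence in a cyclic group is the Cooley--Tukey algorithm.
\end{example}

The functions in $pE$ supported on a given $H$-orbit of $G/K$ form a space of dimension at most one. Choosing a unit vector in each nonzero one gives the \textbf{orbit basis} of $pE$. All maps between spaces $pE$ are written in these bases.

\begin{lemma}\label{nested}
Let $p$ and $p'$ be monomial idempotents.
\begin{itemize}
\item[(i)] For $g\in G$, the map $g:pE\to gpg^{-1}E$ needs no gates.
\item[(ii)] If $p'$ extends $p$, then the inclusion $p'E\to pE$ and the projection $pE\to p'E$ each need at most $\dim pE$ gates.
\end{itemize}
\end{lemma}
\begin{proof}
In (i) the matrix is monomial. In (ii), each $H$-orbit lies in one $H'$-orbit, so a basis vector of $pE$ is orthogonal to all but at most one basis vector of $p'E$. Both matrices therefore have at most $\dim pE$ nonzero entries.
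\end{proof}

\section{The Resolution Approach}\label{approach}

In this section $G$ is any finite group. Fix a resolution and write it as
\[
\cR=\{xe_Dx^{-1}\mid D\in\mathcal D,\ x\in\cX_D\},
\]
where the $e_D$ are monomial idempotents, $\cX_D\subseteq G$, and each member is listed once. Put $a_D=|\cX_D|$. Every unitary module $V$ is the orthogonal sum of the spaces $xe_DV$, so
\begin{equation}\label{dimsum}
\dim V=\sum_D a_D\dim e_DV.
\end{equation}
In particular $\dim e_DE\le N/a_D$.

For each irreducible module $V_\pi$, choose an orthonormal basis $B_{\pi,D}$ of every $e_DV_\pi$. The vectors $xv$, with $D\in\mathcal D$, $x\in\cX_D$ and $v\in B_{\pi,D}$, form an orthonormal basis of $V_\pi$. \emph{These bases define the set $R$.} They do not depend on $K$.

We assume that there are positive integers $\Lambda$ and $\ell$ with the following properties.
\begin{itemize}
\item[(A)] $\displaystyle\sum_{\pi\in\cI}\sum_D\dim e_DV_\pi\le\Lambda$.
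\item[(B)] For every $g\in G$ there is a sequence of at most $\ell$ resolutions, beginning with $\cR$ and ending with $g\cR g^{-1}$, in which consecutive terms are adjacent. Every member $p$ of every term satisfies $\dim pV_\pi\le\Lambda$ for all $\pi\in\cI$.
\end{itemize}
Both conditions concern dimensions inside irreducible modules. Neither restricts the multiplicities in $E$.

For $\pi\in\cI$, let $D_\pi$ maximize $a_D$ among the indices with $e_DV_\pi\ne0$. By \eqref{dimsum} and (A),
\begin{equation}\label{heavy}
d_\pi\le\Lambda\,a_{D_\pi}.
\end{equation}
Fix a unit vector $v_\pi\in e_{D_\pi}V_\pi$. For $v\in B_{\pi,D}$, let $z_v\in\C[G]$ be the matrix unit that acts on $V_\pi$ by $w\mapsto\langle w,v\rangle v_\pi$ and acts as zero on all other irreducible modules. Then $z_v=e_{D_\pi}z_ve_D$.

\begin{approach}\label{alg}
Let $f\in E$.
\begin{itemize}
\item[I.] For all $D$ and all $x\in\cX_D$, compute $e_Dx^{-1}f$ in the orbit basis of $e_DE$.
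\item[II.] For all $\pi\in\cI$ and $v\in B_{\pi,D}$, apply $z_v:e_DE\to e_{D_\pi}E$ to each of the $a_D$ vectors $e_Dx^{-1}f$.
\item[III.] For each $\pi\in\cI$, output the coordinates of
\[
\Phi_\pi f=\sum_D\sum_{x\in\cX_D}\sum_{v\in B_{\pi,D}}xv\otimes z_vx^{-1}f\ \in\ V_\pi\otimes e_{D_\pi}E.
\]
\end{itemize}
\end{approach}

The cost of Step II is controlled by the next lemma, which is proved in Section \ref{units}.

\begin{lemma}\label{key}
Assume {\rm(A)} and {\rm(B)}. For $\pi\in\cI$ and $v\in B_{\pi,D}$, the map $z_v:e_DE\to e_{D_\pi}E$ needs at most $12\ell^2\Lambda^7N/a_D$ gates.
\end{lemma}

\begin{theorem}\label{general}
Assume {\rm(A)} and {\rm(B)}, and suppose that Step {\rm I} needs at most $L_0$ gates. Then $\Phi=\bigoplus_{\pi\in\cI}\Phi_\pi$ is a Fourier isometry with at most $\Lambda^2N$ output coordinates, and
\[
L(\Phi)\le L_0+12\ell^2\Lambda^8N.
\]
\end{theorem}
\begin{proof}
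Write $E$ as an orthogonal sum $\bigoplus_\pi V_\pi\otimes M_\pi$. The map $\Phi_\pi$ kills all summands but its own, and for $w\in V_\pi$ and $\mu\in M_\pi$,
\[
\Phi_\pi(w\otimes\mu)=\sum_{D,x,v}\langle w,xv\rangle\,xv\otimes(v_\pi\otimes\mu)=w\otimes(v_\pi\otimes\mu).
\]
So $\Phi$ is an equivariant isometry, with $G$ acting on the first factor of each $V_\pi\otimes e_{D_\pi}E$. By \eqref{heavy} this space has dimension at most $\Lambda N$, and $|\cI|\le\Lambda$ by (A).

Also by (A), Step II involves at most $\Lambda$ triples $(\pi,D,v)$. By Lemma \ref{key}, each costs at most $12\ell^2\Lambda^7N$ gates for all $x\in\cX_D$ together. Step III only lists the results.
\end{proof}

\section{The Complexity of Fourier Transforms for the General Linear Group}\label{gln}

Now let $G=GL_n(\F_q)$ act on $W=\F_q^n$, with standard basis $\epsilon_1,\dots,\epsilon_n$. Let $U$ be the group of upper unitriangular matrices, and $U'$ its normal subgroup defined by $u_{t,t+1}=0$ for all $t$. Fix a nontrivial additive character $\psi$ of $\F_q$. For $D\subseteq\{1,\dots,n-1\}$, let $e_D$ be the idempotent of the character
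\[
\psi_D(u)=\psi\Big(\sum_{t\in D}u_{t,t+1}\Big)
\]
of $U$.

\subsection{Cells}
Let $\fg$ be the space of $n\times n$ matrices over $\F_q$. We use $\perp$ for the form $\tr(Xa)$ on $\fg$.

\begin{definition}
A \textbf{cell} is an affine subspace $C=X+\fh^\perp$ of $\fg$, where $\fh$ is a subspace of nilpotent matrices that is closed under multiplication and $\tr(Xab)=0$ for all $a,b\in\fh$.
\end{definition}

For a cell $C$, the set $1+\fh$ is a subgroup of $G$. Since $(1+a)(1+b)=1+a+b+ab$, the map $1+a\mapsto\psi(\tr Xa)$ is a linear character of it, and this character depends only on $C$. Let $p_C$ be its idempotent. If $C'\subseteq C$ are cells, then $p_{C'}$ extends $p_C$. Also $p_{gCg^{-1}}=gp_Cg^{-1}$.

\begin{lemma}\label{cells}
If $\fg$ is partitioned into cells $C$, then the $p_C$ form a resolution.
\end{lemma}
\begin{proof}
For every $a\in\fg$, the coefficient of the matrix $1+a$ in $p_C$ is
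\[
q^{-n^2}\sum_{Y\in C}\overline{\psi(\tr Ya)},
\]
since this equals $\overline{\psi(\tr Xa)}/|\fh|$ for $a\in\fh$ and vanishes otherwise. The sum over all cells is $1$ for $a=0$ and $0$ for $a\ne0$.
\end{proof}

\subsection{The Krylov resolution}
Given $X\in\fg$, form the list
\begin{equation}\label{list}
\epsilon_1,\ X\epsilon_1,\ \dots,\ X^{n-1}\epsilon_1,\ \epsilon_2,\ X\epsilon_2,\ \dots,\ X^{n-1}\epsilon_n,
\end{equation}
and delete every vector that lies in the span of its predecessors. What remains is a basis $v_1,\dots,v_n$. Put $W_t=\langle v_1,\dots,v_t\rangle$. Then $v_1=\epsilon_1$. If $Xv_t\notin W_t$, then $v_{t+1}=Xv_t$; otherwise $v_{t+1}$ is the first $\epsilon_i$ outside $W_t$. In either case $XW_t\subseteq W_{t+1}$. Let
\[
D(X)=\{t\mid XW_t\not\subseteq W_t\}.
\]
For $0\le t<n$ define
\[
\fh_t=\{a\mid aW_i\subseteq W_{i-1}\text{ for }1\le i\le t,\ aW\subseteq W_t\}.
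\]
Then $\fh_t^\perp=\{a\mid aW_i\subseteq W_i\text{ for }i\le t\}$. We put $C_t(X)=X+\fh_t^\perp$. This is a cell, because $Xab$ maps each $W_i$ into $W_{i-1}$ when $a,b\in\fh_{n-1}$.

\begin{proposition}\label{krylov}
The cells $C_{n-1}(X)$ partition $\fg$. The resulting resolution $\cR$ consists, for each $D\subseteq\{1,\dots,n-1\}$, of
\[
a_D=\prod_{t\in D}(q^{n-t}-1)
\]
conjugates of $e_D$. For this resolution, Step {\rm I} needs at most $n^2qN$ gates.
\end{proposition}
\begin{proof}
Let $X'\in C_t(X)$, with basis $v_1',\dots,v_n'$. We claim that $v_i'\equiv v_i\pmod{W_{i-1}}$ for $i\le t+1$. This holds for $i=1$. If it holds up to some $i\le t$, then
\[
X'v_i'-Xv_i=(X'-X)v_i'+X(v_i'-v_i)\in W_i,
\]
and the rule for the next vector gives the claim for $i+1$. So $W_1,\dots,W_{t+1}$ and $D(X)\cap\{1,\dots,t\}$ are constant on $C_t(X)$. In particular $C_t(X')=C_t(X)$, and for each $t$ these cells partition $\fg$.

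Let $t\le n-2$. The map $\fh_t^\perp\to W/W_{t+1}$, $a\mapsto av_{t+1}$, is onto and has kernel $\fh_{t+1}^\perp$. Hence $C_t(X)$ splits into $q^{n-t-1}$ cells $C_{t+1}(X')$, indexed by the class of $X'v_{t+1}$ in $W/W_{t+1}$. This class is nonzero exactly when $t+1\in D(X')$. The formula for $a_D$ follows.

Let $x$ have columns $v_1,\dots,v_n$. The matrix $x^{-1}Xx$ vanishes below its subdiagonal. Its $(t+1,t)$ entry is $1$ for $t\in D(X)$ and $0$ otherwise. So the idempotent of $C_{n-1}(X)$ is $xe_{D(X)}x^{-1}$.

It remains to count gates. Products of two elements of $\fh_{t+1}$ lie in $\fh_t$, so every subspace between the two is closed under multiplication. In each cell $C_t(X)$ we may therefore pass from $\fh_t$ to $\fh_{t+1}$ one dimension at a time. This leads from the resolution $\{1\}$ to $\cR$ through $\binom n2$ refinements, in each of which every member splits into $q$ members. By Lemma \ref{nested}(ii), one refinement costs at most $q\sum_p\dim pE=qN$ gates. By Lemma \ref{nested}(i), passing from $xe_Dx^{-1}f$ to $e_Dx^{-1}f$ is free.
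\end{proof}

\subsection{Moving the flag}
The resolution $\cR$ was built from the standard flag. To verify (B), we place it in a larger family.

Let $F=(F_t)_{t\in\mathbb Z}$ be an increasing filtration of $W$, with $F_t=0$ for small $t$ and $F_t=W$ for large $t$. For $X\in\fg$, define the \textbf{Krylov filtration}
\[
S_t=\sum_{s\ge0}X^sF_{t-2s}.
\]
It satisfies
\begin{equation}\label{rec}
S_t=F_t+S_{t-1}+XS_{t-2}.
\end{equation}
Let $\fh=\{a\mid aS_t\subseteq S_{t-2}\text{ for all }t\}$. Splitting the filtration into a grading shows that $\fh^\perp=\{a\mid aS_t\subseteq S_{t+1}\text{ for all }t\}$. Put $C(F,X)=X+\fh^\perp$.

\begin{lemma}\label{filt}
For each $F$, the sets $C(F,X)$ are cells and partition $\fg$.
\end{lemma}
\begin{proof}
For $a,b\in\fh$, the matrix $Xab$ maps each $S_t$ into $S_{t-2}$, so it has trace zero. Thus $C(F,X)$ is a cell. If $X'\in C(F,X)$, then $X'$ and $X$ agree on $S_{t-2}$ modulo $S_{t-1}$. By \eqref{rec} and induction on $t$, they have the same Krylov filtration. Hence $C(F,X')=C(F,X)$.
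\end{proof}

Write $\cR(F)$ for the resulting resolution. Then $\cR(gF)=g\cR(F)g^{-1}$.

\begin{proposition}\label{path}
For every $g\in G$ there is a sequence of at most $2n^3$ resolutions from $\cR$ to $g\cR g^{-1}$ in which consecutive terms are adjacent, and in which the subgroup of every member of every term contains a conjugate of $U'$.
\end{proposition}
\begin{proof}
A basis $b_1,\dots,b_n$ of $W$ and integer weights $\omega_1,\dots,\omega_n$ define a filtration $F_t=\langle b_j\mid\omega_j\le t\rangle$. Give $X^sb_j$ the \emph{time} $\omega_j+2s$. By the Cayley--Hamilton theorem, $S_t$ is spanned by the vectors $X^sb_j$ with $0\le s<n$ whose time is at most $t$.

Call the weights $\omega_j=2nj$ standard. With these weights, $F$ depends only on the complete flag of the basis, and the times are distinct even integers. For $b_j=\epsilon_j$ they order the vectors as in \eqref{list}, so $\cR(F)=\cR$. For $b_j=g\epsilon_j$ we get $g\cR g^{-1}$.

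By the Bruhat decomposition, any two complete flags are joined by at most $\binom n2$ moves, each changing a single subspace. Suppose a move changes the subspace of dimension $i$. Start with a basis for the first flag and standard weights, and lower $\omega_{i+1}$ in unit steps until it equals $\omega_i$. At that point $F$ no longer involves the subspace of dimension $i$. Change to a basis for the second flag, and raise $\omega_{i+1}$ back to its standard value. A move takes $4n$ steps, so the whole sequence has at most $4n\binom n2+1\le2n^3$ terms.

\emph{Adjacency.} Of two consecutive filtrations, one, $F'$, has only even weights. The other, $F$, has one odd weight. Fix $X$, and let $S'$ and $S$ be the two Krylov filtrations. Then $S'_{2t}=S'_{2t+1}$ for all $t$. This space is $S_{2t}$ if the odd weight was rounded up to give $F'$, and $S_{2t+1}$ if it was rounded down. So the elements of $C(F',X)-X$ preserve every second term of $S$, and therefore map each $S_t$ into $S_{t+1}$. Hence $C(F',X)\subseteq C(F,X)$, and $\cR(F')$ refines $\cR(F)$.

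\emph{The subgroups.} Among the vectors $X^sb_j$ with $s<n$ and $j\ne i+1$, at most one has its time in $\{t-1,t\}$. The same is true for $j=i+1$. So $\dim S_t/S_{t-2}\le2$ for all $t$. Refine $S$ to a complete flag. A matrix that lowers this flag by two steps maps each $S_t$ into $S_{t-2}$. Thus $1+\fh$ contains a conjugate of $U'$.
\end{proof}

\subsection{The complexity bounds}
One count remains, and it is carried out in Section \ref{dimensions}. For a linear character $\theta$ of $U'$, let $V^\theta$ denote the $\theta$-eigenspace of a module $V$.

\begin{proposition}\label{count}
Let $n\ge4$, and suppose that $K$ does not contain $SL_n(\F_q)$. There is an integer $m$ with $2\le m\le 28(\log_qN)/n$ such that, for every linear character $\theta$ of $U'$,
\[
\sum_{\pi\in\cI}\dim V_\pi^\theta\le(nq)^{3m}.
\]
\end{proposition}

\begin{proof}[Proof of Theorems \ref{main} and \ref{isom}]
Let $R$ be defined by the resolution $\cR$ of Proposition \ref{krylov}, as in Section \ref{approach}. For $n\le3$, take a unitary Fourier transform and evaluate it and its adjoint directly, in $2N^2$ operations each. This is within the bound if $c\ge3$.

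Let $n\ge4$, and put $\Lambda=(nq)^{3m}$ and $\ell=2n^3$. The $\psi_D$ are distinct characters of $U$, all trivial on $U'$. So (A) follows from Proposition \ref{count} with $\theta=1$. If $p$ occurs in the sequence of Proposition \ref{path}, then $pV_\pi$ lies in an eigenspace of a conjugate of $U'$. So (B) follows from Proposition \ref{count} as well.

Theorem \ref{general} now gives a Fourier isometry $\Phi$ with at most $(nq)^{6m}N$ outputs and
\[
L(\Phi)\le n^2qN+48n^6(nq)^{24m}N\le2(nq)^{27m}N.
\]
The upper bound on $m$ gives
\[
(nq)^{27m}\le N^{756(1+\log_qn)/n}.
\]
By Section \ref{gates}, both $\Phi$ and $\Phi^*$ can be computed in $O((nq)^{27m}N)$ operations. This proves Theorem \ref{isom}, and Lemma \ref{delete} gives Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{stiefel}]
The group $GL_{n-k}(\F_q)$ is the stabilizer of $k$ vectors and $k$ covectors, so $N\le q^{2nk}$. The bound of Theorem \ref{main} equals $cN(nq)^{c(\log_qN)/n}$.
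\end{proof}

\section{Matrix Units and the Proof of Lemma \ref{key}}\label{units}

We return to the setting of Section \ref{approach}. Fix $\pi\in\cI$ and $v\in B_{\pi,D}$. Write $e$, $\cX$, $a$ for $e_D$, $\cX_D$, $a_D$, and write $e_0$, $\cX_0$, $a_0$ for the same data at the index $D_\pi$. Then $a\le a_0$. Put
\[
b=\frac{3\ell\Lambda^2N}{a},\qquad \varepsilon=\frac{\ell\Lambda N}{b}=\frac a{3\Lambda},\qquad \Pi=\sum_{x\in\cX_0}xe_0x^{-1}.
\]
Both $eE$ and $e_0E$ have dimension at most $N/a\le b$. By Schur's lemma and \eqref{heavy},
\begin{equation}\label{average}
\frac1{|G|}\sum_{g\in G}\pi(g\Pi g^{-1})=\delta I,\qquad\text{where }\ \delta=\frac{\tr\pi(\Pi)}{d_\pi}\ge\frac1\Lambda.
\end{equation}

\begin{definition}
Let $e'$ be $e$ or $e_0$. An element of $e_0\C[G]e'$ is \textbf{cheap} if the map $e'E\to e_0E$ that it induces, and the adjoint of that map, each need at most $\ell b$ gates.
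\end{definition}

\subsection{Discarding large pieces}
Let $\|\cdot\|_1$ denote the trace norm.

\begin{lemma}\label{truncate}
For every $g\in G$ there is $A_g\in\C[G]$ with the following properties.
\begin{itemize}
\item[(i)] Let $x_0\in\cX_0$, and let either $e'=e$ and $x\in\cX$, or $e'=e_0$ and $x\in\cX_0$. Then $e_0x_0^{-1}A_gxe'$ is a sum of cheap elements.
\item[(ii)] $\|\sigma(g-A_g)\|_1\le\varepsilon$ for every $\sigma\in\cI$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\cR=\cR_1,\dots,\cR_s=g\cR g^{-1}$ be the sequence given by (B), so $s\le\ell$. Let $Q_i$ be the sum of those $p\in\cR_i$ with $\dim pE\le b$, and put $A_g=Q_1\cdots Q_s\,g$.

Expanding the $Q_i$ writes $e_0x_0^{-1}A_gxe'$ as a sum of terms
\[
x_0^{-1}p_1\cdots p_s\,gx,\qquad p_i\in\cR_i,\quad\dim p_iE\le b,
\]
with $p_1=x_0e_0x_0^{-1}$ and $p_s=(gx)e'(gx)^{-1}$. In a nonzero term, of any two consecutive idempotents one extends the other. The term therefore acts as a composite of two monomial maps and $s-1$ inclusions or projections, and so does its adjoint. By Lemma \ref{nested} it is cheap. This proves (i).

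The dimensions $\dim pE$, for $p\in\cR_i$, add up to $N$. So at most $N/b$ members are omitted from $Q_i$. By (B), the projection $\sigma(1-Q_i)$ has rank at most $\Lambda N/b$. Now (ii) follows from
\[
1-Q_1\cdots Q_s=\sum_{i=1}^sQ_1\cdots Q_{i-1}(1-Q_i).\qedhere
\]
\end{proof}

\subsection{The algebra generated by cheap elements}
Let $Y=\bigoplus_{\sigma\in\cI}e_0V_\sigma$. By (A), $\dim Y\le\Lambda$. Let $\cA\subseteq\End(Y)$ be the unital algebra generated by the cheap elements of $e_0\C[G]e_0$. It is closed under adjoints and preserves each summand of $Y$. We regard $\End(e_0V_\pi)$ as the subspace of $\End(Y)$ that acts as zero on the other summands.

\begin{lemma}\label{generate}
The algebra $\cA$ contains $\End(e_0V_\pi)$.
\end{lemma}
\begin{proof}
Let $\sigma\in\cI$, and let $T:e_0V_\pi\to e_0V_\sigma$ commute with $\cA$. If $\sigma=\pi$, assume also that $\tr T=0$. We show that $T=0$.

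Suppose not, and scale $T$ to have operator norm $1$. Define $\widetilde T:V_\pi\to V_\sigma$ by
\[
\widetilde T=\sum_{x\in\cX_0}\sigma(x)\,T\,\pi(e_0x^{-1}).
\]
This is an orthogonal direct sum of $a_0$ copies of $T$ and a zero map. Hence $\widetilde T$ has norm $1$, and
\[
\widetilde T=\sigma(\Pi)\widetilde T\pi(\Pi),\qquad\tr(\widetilde T^*\widetilde T)\ge a_0.
\]
If $\sigma=\pi$, then $\tr\widetilde T=0$. In either case Schur's lemma gives
\begin{equation}\label{schur}
\frac1{|G|}\sum_{g\in G}\sigma(g)\widetilde T\pi(g)^{-1}=0.
\end{equation}

By Lemma \ref{truncate}(i), $\Pi A_g\Pi$ is a sum of elements $x_0yx^{-1}$, with $x_0,x\in\cX_0$ and $y\in e_0\C[G]e_0$ cheap. The map $\widetilde T$ intertwines each of them, so $\sigma(\Pi A_g\Pi)\widetilde T=\widetilde T\pi(\Pi A_g\Pi)$. By Lemma \ref{truncate}(ii),
\[
\big\|\sigma(\Pi g\Pi)\widetilde T-\widetilde T\pi(\Pi g\Pi)\big\|_1\le2\varepsilon.
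\]
Multiply by $\widetilde T^*$ on the left and by $\pi(g)^{-1}$ on the right, and take the trace:
\[
\Big|\tr\big(\widetilde T^*\sigma(g)\widetilde T\pi(g)^{-1}\big)-\tr\big(\widetilde T^*\widetilde T\,\pi(g\Pi g^{-1})\big)\Big|\le2\varepsilon.
\]
Now average over $g$. The first trace averages to zero by \eqref{schur}, and the second to $\delta\tr(\widetilde T^*\widetilde T)\ge a_0/\Lambda$ by \eqref{average}. So $a_0/\Lambda\le2\varepsilon=2a/(3\Lambda)$, which contradicts $a\le a_0$.

It follows that every operator in the commutant of $\cA$ acts on $e_0V_\pi$ as a scalar. The same holds for its adjoint, so it also preserves the orthogonal complement of $e_0V_\pi$. It therefore commutes with $\End(e_0V_\pi)$. The lemma follows from the double commutant theorem.
\end{proof}

\begin{lemma}\label{kernel}
No nonzero vector of $eV_\pi$ is killed by all cheap elements of $e_0\C[G]e$.
\end{lemma}
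\begin{proof}
Suppose that the unit vector $w\in eV_\pi$ is killed by all of them. Let $P$ be the orthogonal projection onto the span of the $a$ orthonormal vectors $xw$, $x\in\cX$. By Lemma \ref{truncate}(i), $\pi(\Pi A_g)P=0$. Hence, by Lemma \ref{truncate}(ii),
\[
\tr\big(\pi(g^{-1}\Pi g)P\big)=\tr\big(\pi(g^{-1}\Pi(g-A_g))P\big)\le\varepsilon.
\]
By \eqref{average}, the left side averages to $\delta a\ge a/\Lambda>\varepsilon$, a contradiction.
\end{proof}

\subsection{The operation count}

\begin{proof}[Proof of Lemma \ref{key}]
All constituents of $E$ lie in $\cI$. So the action of an element of $e_0\C[G]e_0$ on $e_0E$ is determined by its action on $Y$, and $\cA$ acts on $e_0E$.

The span of the words of length at most $j$ in the cheap generators grows strictly with $j$ until it equals $\cA$. Since $\dim\cA\le\Lambda^2$, the algebra has a basis of at most $\Lambda^2$ words, each of length at most $\Lambda^2$. Any element of $\cA$ can therefore be applied to $e_0E$ with at most
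\[
\Lambda^2(\Lambda^2\ell b+b)\le2\Lambda^4\ell b
\]
gates.

By Lemma \ref{kernel} and (A), there are cheap elements $y_1,\dots,y_r$ of $e_0\C[G]e$, with $r\le\Lambda$, that have no common kernel on $eV_\pi$. So on $eV_\pi$ we can write
\[
z_v=\sum_{i=1}^r\alpha_iy_i,\qquad\alpha_i\in\End(e_0V_\pi).
\]
By Lemma \ref{generate}, each $\alpha_i$ lies in $\cA$. Both sides vanish on $eV_\sigma$ for the other $\sigma\in\cI$, so the identity holds on $eE$. The number of gates is at most
\[
\Lambda(\ell b+2\Lambda^4\ell b+b)\le4\Lambda^5\ell b=12\ell^2\Lambda^7N/a.\qedhere
\]
\end{proof}

\section{Determining the Dimensions of Eigenspaces}\label{dimensions}

Again let $G=GL_n(\F_q)$. For $0\le m\le n$, let $J_m$ be the group of block matrices
\[
\begin{pmatrix}u&*\\0&h\end{pmatrix},\qquad u\text{ upper unitriangular of size }m,\quad h\in GL_{n-m}(\F_q).
\]
Call a character of $J_m$ \textbf{standard} if it has the form $\psi_D(u)\lambda(\det h)$, where $D\subseteq\{1,\dots,m-1\}$ and $\lambda$ is a character of $\F_q^\times$. There are at most $2^mq$ standard characters.

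\subsection{Representations of small degree}
The following lemma is a crude form of the relation between level and degree studied in \cite{GLT}. We include a proof. It uses one standard fact: Harish-Chandra induction for the general linear groups, written $\times$, is associative and commutative up to isomorphism \cite{Gr,Zel}.

\begin{lemma}\label{level}
Let $n\ge4$. For every irreducible representation $\pi$ of $G$ there is an integer $m(\pi)\in\{0,2,3,\dots,n\}$ such that $\pi$ occurs in the representation induced from a standard character of $J_{m(\pi)}$, and
\[
d_\pi\ge q^{\,m(\pi)n/28}.
\]
\end{lemma}
\begin{proof}
Let $\Gamma_j$ be the Gel'fand--Graev representation of $GL_j(\F_q)$, induced from the character $\psi_{\{1,\dots,j-1\}}$ of its unitriangular group. A set $D$ corresponds to the composition $(j_1,\dots,j_r)$ of $n$ whose partial sums are the elements of $\{1,\dots,n\}\setminus D$, and
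\[
\Ind_U^G\psi_D\cong\Gamma_{j_1}\times\cdots\times\Gamma_{j_r}.
\]
By \eqref{dimsum}, $e_DV_\pi\ne0$ for some $D$, and then $\pi$ occurs in this product. Choose such a $D$ so that the sum $m$ of the parts $j_i\ge2$ is as large as possible, and put $m(\pi)=m$. By commutativity we may assume that these parts are $j_1,\dots,j_s$. Then $\pi$ occurs in $\Gamma_{j_1}\times\cdots\times\Gamma_{j_s}\times\rho$ for some irreducible representation $\rho$ of $GL_{n-m}(\F_q)$.

By the maximality of $m$, we have $e_{D'}V_\rho=0$ for all nonempty $D'$. Apply \eqref{dimsum} and Proposition \ref{krylov} to $GL_{n-m}(\F_q)$. Since $a_\emptyset=1$, the unitriangular group acts trivially on $V_\rho$. Its conjugates generate $SL_{n-m}(\F_q)$, so $\rho=\lambda\circ\det$. The product above is then induced from a standard character of $J_m$.

Since $j_1,\dots,j_s\ge2$, the set $D$ meets $\{2i-1,2i\}$ whenever $2i\le m$. If also $i\le n/4$, an element $t$ of this pair satisfies $q^{n-t}-1\ge q^{n/2-1}\ge q^{n/4}$. The number of such $i$ is $\min(\lfloor m/2\rfloor,\lfloor n/4\rfloor)\ge m/7$. By \eqref{dimsum} and Proposition \ref{krylov}, $d_\pi\ge a_D\ge q^{mn/28}$.
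\end{proof}

\subsection{Double coset counts}

\begin{lemma}\label{double}
$|U'\backslash G/J_m|\le(nq^2)^m$.
\end{lemma}
\begin{proof}
Since $U\le J_m$, the Bruhat decomposition shows that every $U$-orbit on $G/J_m$ contains a coset $wJ_m$ with $w$ monomial. This coset is determined by the first $m$ columns of $w$. So there are at most $(nq)^m$ orbits.

The quotient $U/U'$ is the direct product of the images of the $n-1$ simple root subgroups. The root subgroup in position $(t,t+1)$ fixes the first $m$ columns of $w$ unless one of them is a multiple of $\epsilon_{t+1}$. This excludes at most $m$ values of $t$. So the image in $U/U'$ of the stabilizer of $wJ_m$ has index at most $q^m$. Each $U$-orbit therefore splits into at most $q^m$ orbits of $U'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{count}]
Let $m$ be the largest value of $m(\pi)$ for $\pi\in\cI$. If $m=0$, every constituent of $E$ factors through the determinant, and then $K$ contains $SL_n(\F_q)$. So $m\ge2$. Since $d_\pi\le N$ for $\pi\in\cI$, Lemma \ref{level} gives $m\le28(\log_qN)/n$.

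Every $\pi\in\cI$ occurs in the direct sum of the modules induced from the standard characters of $J_0,\dots,J_m$. In a module induced from a linear character of $J_i$, each double coset in $U'\backslash G/J_i$ contributes at most one dimension to the $\theta$-eigenspace. By Lemma \ref{double},
\[
\sum_{\pi\in\cI}\dim V_\pi^\theta\le\sum_{i=0}^m2^iq\,(nq^2)^i\le2q\,(2nq^2)^m\le(nq)^{3m}.\qedhere
\]
\end{proof}

\section{Further Directions}\label{further}

Theorem \ref{general} applies to any finite group that has a resolution satisfying (A) and (B) with small $\Lambda$ and $\ell$, and for which Step I is fast. The symplectic, orthogonal and unitary groups are the natural next cases. There the filtrations should be self-dual, and we have not constructed the required resolutions.

For $GL_n(\F_q)$, the algorithm treats the constituents of $E$ one at a time, and the powers of $\Lambda$ make it useless for small $n$. We do not know whether every $G/K$ has a Fourier transform in $N^{1+o(1)}$ operations when $n$ is fixed and $q$ grows. We also do not know whether the redundancy in Theorem \ref{isom} can be removed. The bases of $V_\pi^K$ selected in Lemma \ref{delete} need not be orthonormal, and we have no comparable bound for inverting the transform that they define.

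\begin{thebibliography}{99}

\bibitem{Baum}
U.~Baum.
Existence and efficient construction of fast Fourier transforms on supersolvable groups.
\emph{Comput. Complexity}, 1:235--256, 1991.

\bibitem{BCS}
P.~B\"urgisser, M.~Clausen, and M.~A.~Shokrollahi.
\emph{Algebraic Complexity Theory}.
Springer, Berlin, 1997.

\bibitem{Ch}
Q.~Cheng.
Quasi-linear Fourier transforms for solvable groups and for $SL_2(\mathbf F_q)$.
arXiv:2612.42441.

\bibitem{CH}
M.~Clausen and P.~H\"uhne.
Linear time Fourier transforms of $S_{n-k}$-invariant functions on the symmetric group $S_n$.
In \emph{Proc. ISSAC 2017}. ACM, 2017.

\bibitem{CT}
J.~Cooley and J.~Tukey.
An algorithm for the machine calculation of complex Fourier series.
\emph{Math. Comp.}, 19:297--301, 1965.

\bibitem{Dia}
P.~Diaconis.
\emph{Group Representations in Probability and Statistics}.
Institute of Mathematical Statistics, Hayward, CA, 1988.

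\bibitem{GGS}
R.~Gomez, D.~Gourevitch, and S.~Sahi.
Generalized and degenerate Whittaker models.
\emph{Compos. Math.}, 153:223--256, 2017.

\bibitem{GH}
W.~T.~Gowers and O.~Hatami.
Inverse and stability theorems for approximate representations of finite groups.
\emph{Sb. Math.}, 208:1784--1817, 2017.

\bibitem{Gr}
J.~A.~Green.
The characters of the finite general linear groups.
\emph{Trans. Amer. Math. Soc.}, 80:402--447, 1955.

\bibitem{GLT}
R.~Guralnick, M.~Larsen, and P.~H.~Tiep.
Character levels and character bounds.
\emph{Forum Math. Pi}, 8:e2, 2020.

\bibitem{HKMOW}
M.~Hansen, M.~Koyama, M.~McDermott, M.~Orrison, and S.~Wolff.
Computational bounds for doing harmonic analysis on permutation modules of finite groups.
arXiv:1910.03722.

\bibitem{HU}
C.~C.-Y.~Hsu and C.~Umans.
A new algorithm for fast generalized DFTs.
arXiv:1707.00349.

\bibitem{IN}
R.~Iglesias and M.~Natale.
A fast Fourier transform for the Johnson graph.
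arXiv:1912.09243.

\bibitem{MOR}
D.~Maslen, M.~Orrison, and D.~Rockmore.
Computing isotypic projections with the Lanczos iteration.
\emph{SIAM J. Matrix Anal. Appl.}, 25:784--803, 2003.

\bibitem{MR}
D.~Maslen and D.~Rockmore.
Separation of variables and the computation of Fourier transforms on finite groups, I.
\emph{J. Amer. Math. Soc.}, 10:169--214, 1997.

\bibitem{MRW}
D.~Maslen, D.~Rockmore, and S.~Wolff.
Separation of variables and the computation of Fourier transforms on finite groups, II.
arXiv:1512.02445.

\bibitem{MW}
C.~M{\oe}glin and J.-L.~Waldspurger.
Mod\`eles de Whittaker d\'eg\'en\'er\'es pour des groupes $p$-adiques.
\emph{Math. Z.}, 196:427--452, 1987.

\bibitem{Um}
C.~Umans.
Fast generalized DFTs for all finite groups.
In \emph{Proc. 60th FOCS}. IEEE, 2019.

\bibitem{Zel}
A.~Zelevinsky.
\emph{Representations of Finite Classical Groups: A Hopf Algebra Approach}.
Lecture Notes in Mathematics 869. Springer, Berlin, 1981.

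\end{thebibliography}

\end{document}
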